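# Fixed-time cluster synchronization by pinning control alone: the exact coupling threshold for unknown Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols for fixed-time pinning synchronization usually send the target to a few nodes but modify the equation of every node. In this paper the coupling is linear and cannot be redesigned. The controller measures the whole network and acts only on the pinned nodes. The node dynamics are unknown, δ-Lipschitz, and may depend on time and on the cluster. For every directed signed network and every pinning set we determine the critical coupling strength $\delta/\rho^*$. Above it, one sampled feedback gives cluster synchronization within any prescribed time. Below it, no causal controller can guarantee faster than exponential convergence. A finite linear-algebra test decides whether the critical strength is finite. For a single cluster on a connected undirected graph with almost any weights, the number of pinned nodes must be at least $1/11$ of the size of the smallest balanced separator, however strong the coupling. Expanders therefore need a positive fraction of their nodes pinned. In contrast, if the dynamics of a single cluster are smooth at the target and linear up to a bounded term, Kalman's rank condition is necessary and sufficient, and one controller generically suffices.

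## I. Introduction

A pinned network of $N$ linearly coupled systems has the form

$$\dot x_i=f(t,x_i)+c\sum_{j=1}^N a_{ij}(x_j-x_i)+u_i,\qquad u_i=0\ \text{ for } i\notin S. \tag{1}$$

Here $x_i\in\mathbb R^n$, $c>0$ is the coupling strength, and $S$ is the set of pinned nodes. The aim is to bring every node to a target $s(t)$ with $\dot s=f(t,s)$, using a small set $S$.

*(Exponential vs fixed-time pinning)* Chen, Liu and Lu [1] proved that one linear controller synchronizes a strongly connected network exponentially when $c$ is large. They need only a one-sided Lipschitz (QUAD) bound on $f$. Fixed-time convergence [2] asks for more: the error must vanish exactly, by a time independent of the initial values. Liu and Chen [3] obtained it for clustered undirected networks. For one cluster, with $\mathrm{sig}^p$ the componentwise signed power and $0<p<1<q$, their protocol is

$$\dot x_i=f(x_i)+\alpha\sum_j a_{ij}\,\mathrm{sig}^p(x_j-x_i)+\beta\sum_j b_{ij}\,\mathrm{sig}^q(x_j-x_i)+u_i,$$

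where only $u_1$ is nonzero. Sun et al. [4] used related nonlinear Laplacians for consensus with noise. Chen, Lu and Liu [5] asked whether a single controller can synchronize a directed network in finite time. They answered with

$$\dot x_i=f(x_i)+c\,\frac{y_i}{\|y_i\|_1^{\alpha}},\qquad y_i=\sum_j\tilde a_{ij}(x_j-s),$$

where $(\tilde a_{ij})$ is the pinned coupling matrix. Xu and Liu [6] multiplied every link by a gain that diverges at a prescribed time.

*(Redesigned vs given coupling)* In each of these designs a non-Lipschitz or singular term enters every node. If the links are physical, implementing such a term requires an actuator at every node. The fixed-time counterpart of [1] is thus a question about (1) itself.

*(Known vs unknown dynamics)* For $f=0$ the answer is Kalman's rank condition [2]; see [7] for the relation between pinning and controllability. Finite-time designs for uncertain systems commonly assume a triangular structure, as in [8]. Wei [9] characterized quadratic stabilizability for a class of systems with independent, arbitrarily large uncertain entries. Picchiotti, Alves Lima and Girard [10] characterized fixed-time stabilizability of discrete-time switched systems. These results do not cover (1), where time is continuous and the uncertainty is of limited size, shared among nodes, and not triangular.

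**This paper determines when pinning alone gives fixed-time synchronization for all Lipschitz dynamics with a given constant. We know of no earlier exact criterion.** The results are as follows.

- Theorem 1 gives the exact threshold for time-varying dynamics. It leaves only the critical value itself undecided.
- Theorem 2 decides whether any coupling strength suffices. For $n\ge2$, the same test governs autonomous dynamics, provided the settling time and the input bound are uniform over the class.
- Theorem 3 bounds the number of pinned nodes from below, for one cluster and generic symmetric weights. It shows that the single-controller theorem of [1] has no finite-time analogue for (1) over the time-varying Lipschitz class.
- Theorem 4 recovers a single controller, for generic weights, on a smaller class of dynamics.

Our controllers use the errors of all nodes. The proofs borrow three classical ideas: high-gain motion along a chain of subspaces [11], the enlargement of the available directions by large short excursions [12], and extremal aiming in differential games [13].

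Section II gives the model and four lemmas. Section III contains the main results, Section IV computes examples, and Section V lists the questions that remain.

## II. Preliminaries

All norms are Euclidean. The nodes are divided into clusters $\mathcal C_1,\dots,\mathcal C_m$. As in [3], every block of $A=(a_{ij})$ has zero row sums, that is, $\sum_{j\in\mathcal C_k}a_{ij}=0$ for all $i,k$. No symmetry, sign or connectivity condition is imposed. For $i\in\mathcal C_k$,

$$\dot x_i=f_k(t,x_i)+c\sum_j a_{ij}x_j+u_i,\qquad \dot s_k=f_k(t,s_k), \tag{2}$$

with $u_i=0$ for $i\notin S$. Fix $\delta>0$. We call $f=(f_k)$ *admissible* if each $f_k$ is measurable in $t$ and δ-Lipschitz in $x$, with $f_k(\cdot,0)$ locally bounded.

Put $X=(\mathbb R^n)^N$, $M=A\otimes I_n$, and $V_0=\{u\in X:u_i=0\text{ for }i\notin S\}$. Let $\mathcal G$ be the set of maps $G:X\to X$ of the form $G(e)_i=g_k(e_i)$ for $i\in\mathcal C_k$, where $g_k$ is 1-Lipschitz and $g_k(0)=0$. The errors $e_i=x_i-s_k$ satisfy

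$$\dot e=cMe+\delta G(t,e)+u,\qquad G(t,\cdot)\in\mathcal G,\quad u\in V_0. \tag{3}$$

Every such $G$ that is measurable in $t$ occurs: take constant targets and $f_k(t,x)=\delta g_k(t,x-s_k)$.

**Definition 1.** A *controller* is a rule, making no reference to $f$, that specifies which records $(x,s,u)$ on intervals $[0,t]$ are allowed. Inputs are integrable and take values in $V_0$. A *closed-loop solution* is a solution of (2) whose restrictions to compact intervals $[0,t]$ are all allowed. For each $f$ under consideration, we require that a closed-loop solution starts from every initial value, and that every closed-loop solution on a bounded interval extends to $[0,\infty)$.

This includes static, dynamic, adaptive, time-varying, sampled and Filippov feedback with forward complete solutions.

**Definition 2.** A controller achieves *robust finite-time synchronization* if, for every admissible $f$, every closed-loop solution has $e(t)=0$ from some time on. It achieves *robust fixed-time synchronization* if that time has a bound $T$ independent of $f$ and of the initial values.

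We measure the effect of the unknown dynamics by

$$h(\ell,w)=\max_{G\in\mathcal G}\langle\ell,G(w)\rangle,\qquad \ell,w\in X.$$

Kirszbraun's theorem [14] states that a 1-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a 1-Lipschitz extension to $\mathbb R^n$. Hence, writing $i\sim j$ for nodes of the same cluster,

$$h(\ell,w)=\max\{\langle\ell,z\rangle:\ \|z_i\|\le\|w_i\|,\ \|z_i-z_j\|\le\|w_i-w_j\|\text{ for }i\sim j\}. \tag{4}$$

The function $h$ is a seminorm in $\ell$. In $w$ it is $\|\ell\|$-Lipschitz, and $h(\ell,\lambda w)=|\lambda|h(\ell,w)$. The feasible set of (4) spans the *synchrony subspace*

$$\Pi(w)=\{z:\ z_i=0\text{ if }w_i=0;\ \ z_i=z_j\text{ if }i\sim j\text{ and }w_i=w_j\}.$$

So $h(\ell,w)=0$ if and only if $\ell\perp\Pi(w)$. There are finitely many synchrony subspaces, $w\in\Pi(w)$, and $z\in\Pi(w)$ implies $\Pi(z)\subset\Pi(w)$. Therefore

$$\mathcal Z(\ell)=\{w:h(\ell,w)=0\}$$

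is the union of the synchrony subspaces orthogonal to $\ell$.

**Lemma 1.** *Fix $\ell^0\in X$.*

*(a) For each subspace $V$ there is $C$ such that $\operatorname{dist}(w,V\cap\mathcal Z(\ell^0))\le C\,h(\ell^0,w)$ for all $w\in V$.*

*(b) For each $\ell\in X$ and $\eta>0$, all sufficiently small $\epsilon>0$ satisfy*

$$h(\ell^0,w)+\epsilon h(\ell,w)\le(1+\eta)\,h(\ell^0+\epsilon\ell,w)\quad\text{for all }w\in X.$$

*Proof.* For a subspace $\Pi$, the seminorms $\operatorname{dist}(\cdot,\Pi)$ and $\operatorname{dist}(\cdot,V\cap\Pi)$ on $V$ have the same kernel, so they are equivalent. It thus suffices to prove (a) for $V=X$. Since $h$ is a sum over clusters, we may also assume $m=1$.

Add an index $0$ with $w_0=0$. For $r\ge0$, join $i$ and $j$ when $\|w_i-w_j\|\le r$, and call the connected components *$r$-groups*. Each has diameter at most $Nr$. Call $r$ *balanced* if $\sum_{i\in I}\ell^0_i=0$ for every $r$-group $I$ not containing $0$. The balanced radii form an interval $[r_0,\infty)$.

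Let $\mu$ be the least nonzero value of $\|\sum_{i\in I}\ell_i^0\|$ over all sets of nodes $I$, with $\mu=1$ if $\ell^0=0$. If $r<r_0$, some $r$-group $I\not\ni0$ has a nonzero sum $b$. The function

$$g(z)=\max\Big\{0,\ r-\min_{i\in I}\|z-w_i\|\Big\}\frac{b}{\|b\|}$$

vanishes at every $w_j$ with $j\notin I$, including $w_0$. It gives $h(\ell^0,w)\ge\mu r$. Hence

$$r_0\le h(\ell^0,w)/\mu. \tag{5}$$

Move every point to a representative of its $r_0$-group, using $w_0$ for the group of $0$. The resulting vector lies in $\mathcal Z(\ell^0)$, within $N^{3/2}r_0$ of $w$. This proves (a).

For (b), fix $L>1$. The partition into groups changes at most $N$ times as $r$ grows. So two consecutive radii among $r_0,Lr_0,\dots,L^{N+1}r_0$ give the same partition. We obtain a balanced $r\le L^Nr_0$ whose groups are more than $Lr$ apart.

Let $\pi(i)$ be a representative of the group of $i$, with $\pi(0)=0$. Let $g^0$ and $g$ attain $h(\ell^0,w)$ and $h(\ell,w)$, and put

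$$z_i=g(w_{\pi(i)})+g^0(w_i)-g^0(w_{\pi(i)}).$$

Then $z_0=0$ and $\|z_i-g(w_i)\|\le2Nr$. Within a group, $\|z_i-z_j\|\le\|w_i-w_j\|$. Between groups, $\|z_i-z_j\|\le(1+4N/L)\|w_i-w_j\|$.

Since $r$ is balanced, $\langle\ell^0,z\rangle=h(\ell^0,w)$. By (5), $\langle\ell,z\rangle\ge h(\ell,w)-C_Lh(\ell^0,w)$, with $C_L$ independent of $w$. Now (4) yields

$$(1+4N/L)\,h(\ell^0+\epsilon\ell,w)\ge(1-\epsilon C_L)\,h(\ell^0,w)+\epsilon h(\ell,w).$$

Choose $L$ large and then $\epsilon$ small. ∎

**Definition 3.** For a subspace $V\subset X$ and $\ell\in V^\perp$, let $\rho_V(\ell)$ be the least $\rho\ge0$ such that

$$|\langle\ell,Mw\rangle|\le\rho\,h(\ell,w)\quad\text{for all }w\in V,$$

and let $\rho_V(\ell)=\infty$ if there is none. The *pinning index* is

$$\rho^*=\inf\Big\{\max_k\rho_V(\ell^k):\ V_0\subset V\subsetneq X,\ (\ell^k)\text{ a basis of }V^\perp\Big\}\in[0,\infty], \tag{6}$$

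with $\inf\emptyset=\infty$. It depends only on $A$, $S$, the clusters and $n$.

**Remark 1.** Think of $V$ as the directions in which the input can move the error almost instantly. A displacement $w\in V$ drives $\langle\ell,e\rangle$ at the rate $c\langle\ell,Mw\rangle$, and the unknown dynamics can oppose it by $\delta h(\ell,w)$. If $c\rho_V(\ell)\le\delta$, every such attempt can be cancelled.

The next lemma is the main step. It shows that the directions which cannot be blocked can all be driven with no side effect on the other directions.

**Lemma 2.** *Let $V$ be a subspace and $0<\rho<\infty$. Put $\mathcal B=\{\ell\in V^\perp:\rho_V(\ell)<\rho\}$ and $V'=\mathcal B^\perp\supset V$. There is a set $Z\subset V$ such that:*

*(i) $Mw\in V'$ and $\Pi(w)\subset V'$ for all $w\in Z$;*

*(ii) for each nonzero $y\in V'\cap V^\perp$ and each $\rho_0\in[0,\rho)$, some $w\in Z$ satisfies $\langle y,Mw\rangle>\rho_0h(y,w)$.*

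*Proof.* We first prove a claim. Let $\ell^0\in\mathcal B$ and $\ell\in V^\perp$. Suppose that, for some $\rho_0<\rho$,

$$|\langle\ell,Mw\rangle|\le\rho_0h(\ell,w)\quad\text{on }V\cap\mathcal Z(\ell^0). \tag{7}$$

Then for small $\epsilon>0$ the vector $\ell^\epsilon=\ell^0+\epsilon\ell$ lies in $\mathcal B$, and $\mathcal Z(\ell^\epsilon)\subset\mathcal Z(\ell^0)\cap\mathcal Z(\ell)$.

The inclusion follows from Lemma 1(b). To prove membership, enlarge $\rho_0$ so that $\rho_V(\ell^0)\le\rho_0<\rho$. Both sides of (7) are Lipschitz in $w$. Lemma 1(a) therefore gives $|\langle\ell,Mw\rangle|\le\rho_0h(\ell,w)+Ch(\ell^0,w)$ on all of $V$. By Lemma 1(b), for $w\in V$,

$$|\langle\ell^\epsilon,Mw\rangle|\le(\rho_0+C\epsilon)\big(h(\ell^0,w)+\epsilon h(\ell,w)\big)\le(\rho_0+C\epsilon)(1+\eta)\,h(\ell^\epsilon,w).$$

The factor is below $\rho$ for small $\eta$ and $\epsilon$. This proves the claim.

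The set $\mathcal B$ contains $0$, and there are finitely many sets $\mathcal Z(\ell)$. Choose $\ell^0\in\mathcal B$ with $\mathcal Z(\ell^0)$ minimal under inclusion, and put $Z=V\cap\mathcal Z(\ell^0)$.

Every $\ell\in\mathcal B$ satisfies (7), so the claim and minimality give $\mathcal Z(\ell^0)\subset\mathcal Z(\ell)$. Thus $h(\ell,w)=0$ for $w\in Z$, which implies $\ell\perp\Pi(w)$ and $\ell\perp Mw$. This is (i).

If (ii) fails for $y$, then $y$ satisfies (7), because $Z=-Z$. Hence $\ell^0+\epsilon y\in\mathcal B$ and $y\in\operatorname{span}\mathcal B$. This contradicts $0\ne y\in\mathcal B^\perp$. ∎

We now construct the feedback. Let $\mathcal H$ be a family of $K$-Lipschitz maps $X\to X$ that vanish at $0$. Consider

$$\dot e=H(t,e)+d(t)+u,\qquad H(t,\cdot)\in\mathcal H,\quad u\in V_0, \tag{8}$$

where $H$ and $d$ are unknown and measurable in $t$. A *maneuver* consists of finitely many intervals of constant input. The value and length of each are determined by the states sampled so far.

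**Definition 4.** A subspace $V$ is *fast* for $\mathcal H$ if there are $\nu\ge1$ and $\epsilon_0\in(0,1/2]$ with the following property. Let $0<\epsilon\le\epsilon_0$, $R>0$, $\|e(t_0)\|\le R$, and $v\in V$ with $\|v\|\le R$. Then there is a maneuver which, for every $H$ and every $d$ with $\|d\|\le R$, ends at a time $t_1\le t_0+\epsilon$ with

$$\|e(t_1)-e(t_0)-v\|\le\epsilon R,\qquad \|e\|,\|u\|\le\epsilon^{-\nu}R\ \text{ on }[t_0,t_1].$$

We call it an *$(\epsilon,R)$-shift by $v$*.

The subspace $V_0$ is fast: apply $u=v/\epsilon^2$ for a time $\epsilon^2$ and use Gronwall's inequality.

**Lemma 3.** *Let $V$ be fast, $V\subset V'$ and $Z\subset V$. Suppose that $H(\lambda w)\in V'$ for all $H\in\mathcal H$, $\lambda>0$ and $w\in Z$. Suppose also that for each nonzero $y\in Y:=V'\cap V^\perp$, some $w\in Z$ satisfies*

$$\inf_{H\in\mathcal H,\ \lambda>0}\lambda^{-1}\langle y,H(\lambda w)\rangle>0.$$

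*Then $V'$ is fast.*

*Proof.* Assume $Y\ne0$, and normalize the nonzero vectors of $Z$. The infimum is Lipschitz in $y$. By compactness there are $\mu\in(0,K)$ and unit vectors $w(y)\in Z$ such that

$$\langle y,H(\lambda w(y))\rangle\ge\mu\lambda\|y\|\quad\text{for all }y\in Y,\ H\in\mathcal H,\ \lambda\ge0.$$

Set $\gamma=\mu/K^2$, $\sigma=(1-\mu^2/K^2)^{1/2}$ and $C_0=2+1/(1-\sigma)$. Given a small $\epsilon$, a bound $R$ and $v\in V'$, put

$$\tau=\epsilon^2,\qquad R'=(2\gamma+1)R/\tau,\qquad J=\lceil\log\tau/\log\sigma\rceil.$$

We perform $J$ rounds. Let $e^j$ be the state before round $j$, with $e^0=e(t_0)$. Let $r^j=e^0+v-e^j$, and let $y^j=P_Yr^j$ be its orthogonal projection on $Y$. With $w=w(y^j)$ and $\lambda=\gamma\|y^j\|/\tau$, round $j$ has three parts:

1. make a $(\tau^2,R')$-shift by $\lambda w$;
2. apply $u=0$ for a time $\tau$;
3. make a $(\tau^2,R')$-shift by $-\lambda w$.

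Assume inductively that $\|y^j\|\le2R$ and $\|e^j\|\le C_0R$. The constants in $O(\cdot)$ below do not depend on $\epsilon$, $R$ or $j$.

The first shift is permitted for small $\epsilon$, and its error is at most $\tau^2R'=O(\tau R)$. During part 2, Gronwall's inequality gives $\|\dot e\|=O(R/\tau)$, so $e(t)=\lambda w+O(R)$. In particular $\|e\|\le R'$, and the second shift is permitted. Therefore

$$e^{j+1}=e^j+b^j+O(\tau R),\qquad b^j=\int_{\text{part 2}}H(t,\lambda w)\,dt\in V'.$$

We have $\|b^j\|\le K\gamma\|y^j\|\le\|y^j\|$ and $\langle y^j,b^j\rangle\ge\mu\gamma\|y^j\|^2$. Hence $\|y^j-P_Yb^j\|\le\sigma\|y^j\|$. Summing over the rounds so far,

$$\|y^{j+1}\|\le\sigma^{j+1}R+O(\tau R),\qquad \|e^{j+1}\|\le R+\frac R{1-\sigma}+O(J\tau R).$$

Since $J\tau=o(\epsilon)$, the induction closes.

After $J$ rounds, $\|y^J\|=O(\tau R)$. The component of $r^J$ orthogonal to $V'$ is $O(J\tau R)$, because $v$ and all $b^j$ lie in $V'$. Finish with a $(\tau^2,R')$-shift by $P_Vr^J$.

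For small $\epsilon$, the final error is $O(J\tau R)\le\epsilon R$ and the duration is $O(J\tau)\le\epsilon$. If $\nu$ is the exponent of $V$, all states and inputs are bounded by $\tau^{-2\nu}R'\le\epsilon^{-4\nu-3}R$. ∎

**Lemma 4.** *Suppose $X$ is fast and $d=0$. For all $T>0$ and $0<p<1<q$, there are a sampled feedback and a constant $C$ such that every solution of (8) has $e(t)=0$ for $t\ge T$, and*

$$\|e(t)\|+\|u(t)\|\le C\big(\|e(0)\|^p+\|e(0)\|^q\big)\quad\text{for all }t\ge0. \tag{9}$$

*Proof.* Let $\theta=\min\{1-p,q-1\}/\nu$ and $\epsilon_*=\min\{\epsilon_0,(1-2^{-\theta})T/2\}$. Start at $t_0=0$. At time $t_j$, if $R_j=\|e(t_j)\|>0$, make an $(\epsilon^{(j)},R_j)$-shift by $-e(t_j)$, where

$$\epsilon^{(j)}=\epsilon_*\min\{R_j^{\theta},R_j^{-\theta}\}.$$

Let $t_{j+1}$ be its end. Then $R_{j+1}\le R_j/2$. Summing separately over $R_j\ge1$ and $R_j<1$ gives $\sum_j\epsilon^{(j)}\le2\epsilon_*/(1-2^{-\theta})\le T$. During shift $j$,

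$$\|e\|,\|u\|\le\epsilon_*^{-\nu}(R_j^p+R_j^q). \tag{10}$$

So $e$ reaches $0$ by time $T$. From then on put $u=0$, and $e$ stays at $0$ by uniqueness. ∎

## III. Main results

### A. Cluster synchronization with $m\ge1$

**Theorem 1.** *Consider (2) with admissible dynamics, and let $\rho^*$ be given by (6).*

*(a) If $\delta<c\rho^*$, then for every $T>0$ and $0<p<1<q$, a sampled state feedback achieves robust fixed-time synchronization by time $T$, with the bound (9).*

*(b) If $\delta>c\rho^*$, there are a proper subspace $V\subset X$ and constants $\kappa,\Lambda>0$ with the following property. For every controller and every initial value with $e(0)\notin V$, some admissible $f$, piecewise constant in $t$, has a closed-loop solution with*

$$\|e(t)\|\ge\kappa\operatorname{dist}(e(0),V)\exp(-4\Lambda t)\quad\text{for all }t\ge0.$$

*In particular, robust finite-time synchronization is impossible.*

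*Proof.* (a) Let $\mathcal H=\{cM+\delta G:G\in\mathcal G\}$ and choose $\rho$ with $\delta/c<\rho<\rho^*$. Let $V\supset V_0$ be a proper fast subspace, and take $\mathcal B,V',Z$ from Lemma 2. By (6), $\mathcal B$ does not span $V^\perp$, so $V'\ne V$.

For $w\in Z$ we have $G(\lambda w)\in\Pi(w)$, so Lemma 2(i) gives $H(\lambda w)\in V'$. Moreover,

$$\lambda^{-1}\langle y,H(\lambda w)\rangle\ge c\langle y,Mw\rangle-\delta h(y,w). \tag{11}$$

By Lemma 2(ii) with $\rho_0=\delta/c$, Lemma 3 applies, and $V'$ is fast. Starting from $V_0$, we reach $X$ in at most $nN$ steps. Lemma 4 completes the proof.

(b) Choose a proper subspace $V\supset V_0$ and a basis $(\ell^k)$ of $V^\perp$ with $c\rho_V(\ell^k)\le\delta$. The seminorm $\Psi(e)=\max_k|\langle\ell^k,e\rangle|$ is equivalent to $\operatorname{dist}(e,V)$.

Given $e$, pick $\ell\in\{\pm\ell^k\}$ with $\langle\ell,e\rangle=\Psi(e)$. Let $w=P_Ve$, and pick $G\in\mathcal G$ attaining $h(\ell,w)$. Then $\langle\ell,cMw+\delta G(w)\rangle\ge0$. By the Lipschitz bounds, there is $\Lambda>0$, independent of $e$, such that

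$$\langle\ell,cMe'+\delta G(e')\rangle\ge-\Lambda\big(\Psi(e)+\|e'-e\|\big)\quad\text{for all }e'\in X. \tag{12}$$

We construct the dynamics and the solution together, starting at $t_0=0$. At time $t_j$, choose $\ell$ and $G$ for $e(t_j)$. Use this $G$ from $t_j$ on and extend the closed-loop solution, as Definition 1 permits. Let $t_{j+1}$ be the first time at which

$$\|e(t)-e(t_j)\|=\Psi(e(t_j))\quad\text{or}\quad t-t_j=1/(4\Lambda).$$

The input does not enter $\langle\ell,\dot e\rangle$, because $\ell\perp V_0$. On $[t_j,t_{j+1}]$, inequality (12) gives

$$\Psi(e(t))\ge\langle\ell,e(t)\rangle\ge\big(1-2\Lambda(t-t_j)\big)\Psi(e(t_j))\ge\exp(-4\Lambda(t-t_j))\,\Psi(e(t_j)).$$

Hence $\Psi(e(t))\ge\exp(-4\Lambda t)\Psi(e(0))$ throughout the construction.

It remains to show that $t_j\to\infty$. Suppose $t_j\uparrow t_\infty<\infty$, and set $G=0$ after $t_\infty$. The resulting dynamics are admissible, so the solution extends past $t_\infty$ and $e(t_j)$ converges. But all except finitely many intervals end by the first condition. For these, $\|e(t_{j+1})-e(t_j)\|\ge\exp(-4\Lambda t_\infty)\Psi(e(0))>0$, a contradiction. ∎

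**Remark 2.** The proof of (b) also works on $[0,T)$, so it excludes prescribed-time laws whose gains diverge at $T$. Lipschitz functions satisfy the QUAD condition, so (b) applies to the time-varying QUAD class too. For $m>1$, part (b) uses different functions $f_k$ in different clusters. Part (a) includes the case of a common $f$, which is the setting of [3].

**Corollary 1.** *Color $S$ black. Whenever a black node $j$ has exactly one white node $i$ with $a_{ij}\ne0$, color $i$ black. If all nodes become black, then $\rho^*=\infty$, and robust fixed-time synchronization is possible for all $c,\delta>0$.*

*Proof.* Let $V\supset V_0$ have a basis $(\ell^k)$ of $V^\perp$ with all $\rho_V(\ell^k)$ finite. Suppose the $\ell^k$ vanish on the black nodes, as they do initially. If $w$ is supported at a black node $j$, then $w\in V$ and $h(\ell^k,w)=0$. Hence $\langle\ell^k,Mw\rangle=0$. When $j$ forces $i$, this says $a_{ij}\ell_i^k=0$. By induction the $\ell^k$ vanish everywhere, so $V$ cannot be proper. ∎

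This coloring rule is *zero forcing*, known from strong structural controllability [15].

We next decide when strong coupling suffices. For a subspace $V$, call $Z\subset V$ *forcing* if

$$\Pi(w)\subset V+\operatorname{span}(MZ)\quad\text{for all }w\in Z.$$

A union of forcing sets is forcing, so there is a largest one, $Z_V$. Put $V^+=V+\operatorname{span}(MZ_V)$. Apply this operation with $n=1$, so that $M=A$:

$$W_0=\{w\in\mathbb R^N:w_i=0\text{ for }i\notin S\},\qquad W_{j+1}=W_j^+. \tag{13}$$

This is a finite computation. List all synchrony subspaces $\Pi$. Repeatedly delete those not contained in $V+\sum M(V\cap\Pi)$, where the sum runs over the current list. When no deletion is possible, this space is $V^+$.

**Theorem 2.** *The following are equivalent.*

*(i) $W_N=\mathbb R^N$.*

*(ii) $\rho^*>0$.*

*(iii) Robust finite-time synchronization is possible for some $c,\delta>0$.*

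*(iv) For every $\delta>0$, robust fixed-time synchronization is possible for all large $c$.*

*If $n\ge2$, they are also equivalent to:*

*(v) For some $c,\delta,T>0$, one controller synchronizes (2) by time $T$ for all autonomous δ-Lipschitz $f$, with a bound on $\|u\|$ that depends on the initial values but not on $f$.*

*Proof.* Theorem 1 shows that (ii), (iii) and (iv) are equivalent and imply (v).

*Step 1: $(W\otimes\mathbb R^n)^+=W^+\otimes\mathbb R^n$.* Put $V=W\otimes\mathbb R^n$. The set $\{w\otimes z:w\in Z_W,\ z\in\mathbb R^n\}$ is forcing for $V$, which gives one inclusion.

For the other, let $Z'\subset W$ consist of the coordinate vectors $w^{(l)}=(w_i^{(l)})_{i\le N}$ of all $w\in Z_V$. Then

$$\Pi(w^{(l)})\otimes\mathbb R^n\subset\Pi(w)\subset V^+\subset(W+\operatorname{span}AZ')\otimes\mathbb R^n.$$

So $Z'$ is forcing, and $V^+\subset W^+\otimes\mathbb R^n$. Thus (i) says exactly that the chain $V_0\subset V_0^+\subset\cdots$ reaches $X$.

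*Step 2: (ii) implies (i).* Let $V\supset V_0$ be proper, and apply Lemma 2 with $0<\rho<\rho^*$. Then $V'\ne V$. The two conclusions of that lemma, with $\rho_0=0$, give $V'=V+\operatorname{span}(MZ)$ and show that $Z$ is forcing. Hence $V^+\ne V$.

*Step 3: (i) implies (ii).* For each $V$ in the chain, choose a finite symmetric set $Z\subset Z_V$ with $V^+=V+\operatorname{span}(MZ)$. For some $\mu>0$, we have $\max_{w\in Z}\langle y,Mw\rangle\ge\mu\|y\|$ on $V^+\cap V^\perp$. Also $\Pi(w)\subset V^+$ for $w\in Z$.

By (11), Lemma 3 applies at every step once $\delta/c$ is small. Lemma 4 then gives robust fixed-time synchronization, and Theorem 1(b) forces $\rho^*\ge\delta/c>0$.

*Step 4: (v) implies (i) when $n\ge2$.* We let the second coordinate of the target serve as a clock.

Suppose (i) fails, so that $\rho^*=0$ for scalar nodes. Take $\Psi$ and $\Lambda$ from (12) for scalar nodes, with $\delta/2$ in place of $\delta$. Let $\xi=(e_i^{(1)})_i$, and fix initial values with $\Psi(\xi(0))>0$. Under (v), Gronwall's inequality gives $\|e\|,\|\dot e\|\le B$ on $[0,T]$, with $B$ independent of $f$.

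For a large integer $J$, put $\tau=T/J$, $t_j=j\tau$ and $v=2B/\tau^2$. Define autonomous dynamics by

$$f_k(s_k(0)+z)=\Big(\tfrac\delta2\,g_k\big(z^{(2)}/v,\ z^{(1)}\big),\ v,\ 0,\dots,0\Big),$$

where $g_k(\sigma,\cdot)$ is constructed as follows. Initially $g_k=0$. At time $t_j$, let $g_k^j$ be the functions that (12) assigns to $\xi(t_j)$. Clip their values to $[-B,B]$, which does not change them on $[-B,B]$. Keep $g_k(\sigma,\cdot)$ unchanged for $\sigma\le t_j+\tau^2$, set it equal to $g^j_k$ for $\sigma\ge t_j+2\tau^2$, and interpolate linearly in between.

At every stage $g_k$ is $v$-Lipschitz in $\sigma$ and 1-Lipschitz in its second argument, so $f_k$ is δ-Lipschitz. The target is $s_k(t)=s_k(0)+(0,vt,0,\dots,0)$. Node $i$ reads the clock value $\sigma=t+e_i^{(2)}/v$, which is within $\tau^2/2$ of $t$.

The modification at time $t_j$ therefore leaves the past solution unchanged, and we may extend that solution. All nodes use $g_k^j$ on $[t_j+3\tau^2,t_{j+1}]$. By (12) and $\|\dot e\|\le B$,

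$$\Psi(\xi(t_{j+1}))\ge(1-\Lambda\tau)\Psi(\xi(t_j))-C\tau^2,$$

with $C$ independent of $J$. Hence $\Psi(\xi(T))\ge\exp(-2\Lambda T)\Psi(\xi(0))-CT\tau>0$ for large $J$. This contradicts (v). ∎

### B. Complete synchronization with $m=1$

Now all nodes are identical. Let $\Gamma$ be a connected undirected graph on $N\ge2$ nodes. For an edge $\alpha=\{i,j\}$, let $b_\alpha\in\mathbb R^N$ have entries $1$ and $-1$ at $i$ and $j$, and zeros elsewhere. Positive weights $a_\alpha$ give the coupling matrix $A=-\sum_\alpha a_\alpha b_\alpha b_\alpha^T$.

Let $\operatorname{sep}(\Gamma)$ be the least number of nodes whose removal leaves only components with at most $N/2$ nodes.

**Theorem 3.** *For Lebesgue-almost all positive weights on $\Gamma$, every pinning set that satisfies the equivalent conditions of Theorem 2 has*

$$|S|\ge\operatorname{sep}(\Gamma)/11.$$

*Proof.* There are finitely many subspaces $P\subset\mathbb R^N$ spanned by vectors with entries $0$ and $1$. For such a $P$, let $Q$ be the orthogonal projection on it. Outside the zero set of a nonzero polynomial in the weights, each matrix $(I-Q)AQ$ has the largest rank it attains over all real weights. Fix such weights. Suppose $W_N=\mathbb R^N$, and put $r=|S|\ge1$.

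*Step 1: an almost invariant subspace.* Let $\hat Z_j=\bigcup_{i<j}Z_{W_i}$, $Y_j=\operatorname{span}\hat Z_j$ and $P_j=\sum_{w\in\hat Z_j}\Pi(w)$. By (13),

$$Y_j\subset P_j\subset W_j=W_0+AY_j.$$

If $Y_j\subset U\subset W_j$, then $U+AU\subset W_0+AU$, so

$$\dim(U+AU)\le\dim U+r. \tag{14}$$

Taking $U=W_j$ gives $\dim P_{j+1}\le\dim W_j+r\le\dim P_j+2r$. Since $P_0=0$ and $P_{N+1}=\mathbb R^N$, some $P=P_j$ has $|\dim P-N/2|\le r$. This subspace is spanned by 0–1 vectors. By (14), $\operatorname{rank}((I-Q)AQ)\le r$. By our choice of weights, the same bound holds for all real weights.

*Step 2: a partition of the edges.* We use a greedy form of the matroid intersection argument for spaces spanned by rank-one matrices [16]. Let $F$ be a maximal set of edges for which both $(Qb_\alpha)_{\alpha\in F}$ and $((I-Q)b_\alpha)_{\alpha\in F}$ are linearly independent. Weights $1$ on $F$ and $0$ elsewhere give rank $|F|$, so $|F|\le r$.

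Let $E_1$ be the set of edges $\alpha$ with $(I-Q)b_\alpha$ in the span of the second family. Let $E_2$ be the remaining edges. By maximality, $Qb_\alpha$ lies in the span of the first family for $\alpha\in E_2$.

Let $R_i$ be the orthogonal projection on $\operatorname{span}\{b_\alpha:\alpha\in E_i\}$. Then $(I-Q)R_1$ and $QR_2$ have rank at most $r$. Since $R_2R_1=(QR_2)^TR_1+R_2(I-Q)R_1$, we obtain

$$\operatorname{rank}R_i\le N/2+2r,\qquad \operatorname{rank}(R_2R_1)\le2r.$$

*Step 3: a separator.* Let $D$ be the set of nodes that meet both $E_1$ and $E_2$. On a component of size $k$ of the graph with edge set $E_i$, the projection $R_i$ equals $I-\mathbf 1\mathbf 1^T/k$. So its off-diagonal entries are nonpositive, and its diagonal entries are at least $1/2$ at nodes meeting $E_i$. As $\|R_2R_1\|\le1$,

$$|D|/4\le\operatorname{tr}(R_2R_1)\le\operatorname{rank}(R_2R_1)\le2r.$$

Each component of $\Gamma-D$ has all its edges in one class. It therefore has at most $\operatorname{rank}R_i+1\le N/2+2r+1$ nodes. At most one component has more than $N/2$ nodes, and removing at most $2r+1$ further nodes corrects this. Hence $\operatorname{sep}(\Gamma)\le10r+1\le11r$. ∎

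**Corollary 2.** *Let $0<\gamma\le1$. Suppose every set $I$ of at most $N/2$ nodes has at least $\gamma|I|$ neighbors outside $I$. Then, for almost all weights and all $c,\delta>0$, robust finite-time synchronization requires at least $\gamma N/44$ pinned nodes.*

*Proof.* Take a separator of size $\operatorname{sep}(\Gamma)$. If it has at most $3N/4$ nodes, some union of the remaining components has between $N/4$ and $N/2$ nodes. All outside neighbors of that union lie in the separator. In either case $\operatorname{sep}(\Gamma)\ge\gamma N/4$. ∎

On these same graphs, one pinned node suffices for exponential synchronization [1], and for fixed-time synchronization with redesigned links [3].

The obstruction disappears if $f$ is nearly linear at both small and large scales.

**Theorem 4.** *Let $m=1$, let $A$ be any matrix with zero row sums, and let $c,\delta,D,T>0$. Consider all admissible $f$ and targets $s$ for which there are measurable matrices $J_0(t),J_\infty(t)$ of norm at most $\delta$ such that, for $t\le T$ and all $z$,*

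$$\begin{aligned}\|f(t,s+z)-f(t,s)-J_0z\|&\le D\|z\|^2,\\ \|f(t,s+z)-f(t,s)-J_\infty z\|&\le D.\end{aligned} \tag{15}$$

*One controller synchronizes all these networks by time $T$, from all initial values, if and only if*

$$W_0+AW_0+\dots+A^{N-1}W_0=\mathbb R^N. \tag{16}$$

*For a connected undirected graph and almost all weights, any single pinned node satisfies (16).*

*Proof.* Suppose (16) fails, and take $f=0$. Modulo the controllable subspace, $e$ obeys a linear equation without input. It cannot reach zero from outside that subspace.

Suppose (16) holds, and let $\mathcal H=\{cM+I_N\otimes J:\|J\|\le\delta\}$. Every subspace $V=W\otimes\mathbb R^n$ is invariant under $I_N\otimes J$. So Lemma 3 applies with $Z=V$ and $V'=V+MV$, and by induction $X$ is fast.

By (15), the error equation has the form (8) in two ways. In one, $\|d\|\le D':=\sqrt ND$. In the other, $\|d\|\le D\|e\|^2$.

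Take the feedback of Lemma 4 for the time $T/3$, with $p=2/3$ and $q=2$. For $R_j\le1$, the right side of (10) is at most $C_1R_j^{2/3}$, where $C_1=2\epsilon_*^{-\nu}$. Choose $R_*\le1$ with $DC_1^2R_*^{1/3}\le1$. The controller has three stages, each of length at most $T/3$.

1. Use the feedback of Lemma 4 while $R_j>D'$. This is valid because $\|d\|\le D'<R_j$, and it takes finitely many shifts.
2. Make one $(\epsilon,D')$-shift by $-e$, with $\epsilon=\min\{\epsilon_0,T/3,R_*/D'\}$. Afterwards $\|e\|\le R_*$.
3. Use the feedback of Lemma 4 again, now with the quadratic remainder as $d$.

To justify stage 3, truncate the remainder radially at size $R_j$ during shift $j$. The truncated system obeys (10), so its remainder is at most $DC_1^2R_j^{4/3}\le R_j$. The truncation is never active, and by uniqueness the truncated solution is the true one.

For the last statement, fix the pinned node. The Kalman determinant is a polynomial in the weights, so one choice with nonzero determinant is enough. Grow a spanning tree from the pinned node, giving all other edges weight zero. We keep all eigenvalues simple and all eigenvectors nonzero at that node, which is equivalent to (16).

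Attach a leaf with a small weight to a tree with $k$ nodes. The old nonzero eigenvalues and their eigenvectors change little. Of the two remaining eigenvectors, one is constant and has eigenvalue zero. The other has a small nonzero eigenvalue and is close to a multiple of $(1,\dots,1,-k)$. So the property persists. ∎

**Remark 3.** Condition (15) holds for neural networks $f(x)=B_1x+B_2\Phi(x)$ when $\Phi$ and its first two derivatives are bounded. It also holds for the piecewise linear chaotic network of [3], provided the target stays a fixed distance from the break points on $[0,T]$.

## IV. Examples

The following values are exact and hold for every $n$. We use two facts.

First, $h(\ell,w)=0$ for $w\in V_0$ and $\ell\perp V_0$. So only subspaces containing $V_1=V_0+MV_0$ can give a finite value in (6). Moreover, $\rho_V(\ell)$ does not decrease when $V$ grows.

Second, for $b>a>0$ and a unit vector $y$, the maximum over 1-Lipschitz $g$ with $g(0)=0$ satisfies

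$$\max_g\ y^T\big(b\,g(w)-a\,g(w')\big)=(b-a)\|w\|+a\|w-w'\|. \tag{17}$$

It is attained by $g(z)=(\|w\|-\|z-w\|)y$.

**Example 1.** Take the five-node matrix of [3], now with linear coupling:

$$A=\begin{pmatrix}-1&1&-0.1&0.3&-0.2\\1&-1&0.1&-0.3&0.2\\-0.1&0.1&-2&1&1\\0.3&-0.3&1&-2&1\\-0.2&0.2&1&1&-2\end{pmatrix}.$$

The clusters are $\{1,2\}$ and $\{3,4,5\}$, and $S=\{1,3\}$. Then $V_1^\perp$ consists of the vectors $\ell=(0,50,0,-102,97)\otimes y$.

Let $\|y\|=1$, $w\in V_1$ and $z=w_4-w_5$. We have $50w_2=5w_4+97z$ and $\langle\ell,Mw\rangle=286\,y^Tz$. By (17),

$$h(\ell,w)=\|5w_4+97z\|+5\|w_4\|+97\|z\|\ge194\|z\|,$$

with equality when $w_4=0$. Hence $\rho^*=143/97$. The two controllers alone give robust fixed-time cluster synchronization if $c>97\delta/143$. No controller on these two nodes does so if $c<97\delta/143$.

**Example 2.** Pin the center of a star with two leaves and weights $a<b$. For $\ell=(0,b,-a)\otimes y$ with $\|y\|=1$, and $w=(w_1,az,bz)\in V_1$,

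$$\langle\ell,Mw\rangle=ab(b-a)\,y^Tz,\qquad h(\ell,w)=2a(b-a)\|z\|.$$

So $\rho^*=b/2$. Pinning a leaf instead gives $\rho^*=\infty$, by Corollary 1.

**Example 3.** Pin the center of a star with three leaves and distinct positive weights. Condition (16) holds, so Theorem 4 applies.

Here $W_1$ has dimension two and $W_1+AW_1$ has dimension three. Any $w\in W_1\setminus W_0$ takes three distinct nonzero values on the leaves. Thus $\Pi(w)+W_0=\mathbb R^4$, and $w$ belongs to no forcing set. The chain (13) stops at $W_1$, so $\rho^*=0$.

This network is controllable, and for large $c$ it is exponentially synchronizable. Yet robust finite-time synchronization is impossible for every $c$ and every $\delta>0$.

## V. Conclusion

For linearly coupled networks with unknown time-varying Lipschitz dynamics, the index $\rho^*$ separates two regimes. When $\delta<c\rho^*$, the pinned nodes can synchronize the network in any prescribed time. When $\delta>c\rho^*$, they cannot guarantee more than an exponential rate. With generic weights, the first regime requires pinning a positive fraction of the nodes of an expander. On such networks, a design that pins one node and covers this whole class must alter the coupling, as [3] does.

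Four questions remain open:

1. What happens at the critical value $\delta=c\rho^*$?
2. Can $\rho^*$, or the test (13), be computed in polynomial time?
3. Our feedback is centralized, its sampling times may accumulate at the settling time, and its constants may be large. When does a continuous feedback exist, or one that measures only the pinned nodes?
4. What is the exact criterion for QUAD dynamics that are not Lipschitz?

## References

[1] T. Chen, X. Liu and W. Lu, "Pinning complex networks by a single controller," *IEEE Trans. Circuits Syst. I*, vol. 54, pp. 1317–1326, 2007.

[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, pp. 2106–2110, 2012.

[3] X. Liu and T. Chen, "Fixed-time cluster synchronization for complex networks via pinning control," arXiv:1509.03350, 2015. See also *IEEE Trans. Cybern.*, vol. 48, pp. 240–252, 2018.

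[4] Y. Sun, W. Li, H. Shi et al., "Finite-time and fixed-time consensus of multiagent networks with pinning control and noise perturbation," *SIAM J. Appl. Math.*, vol. 79, pp. 111–130, 2019.

[5] T. Chen, W. Lu and X. Liu, "Finite time convergence of pinning synchronization with a single nonlinear controller," arXiv:2105.11227, 2021.

[6] L. Xu and X. Liu, "Prescribed-time synchronization of multiweighted and directed complex networks," arXiv:2206.13723, 2022.

[7] G. Chen, "Pinning control and controllability of complex dynamical networks," *Int. J. Autom. Comput.*, vol. 14, pp. 1–9, 2017.

[8] X. Huang, W. Lin and B. Yang, "Global finite-time stabilization of a class of uncertain nonlinear systems," *Automatica*, vol. 41, pp. 881–888, 2005.

[9] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Autom. Control*, vol. 35, pp. 268–277, 1990.

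[10] F. Picchiotti, T. Alves Lima and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[11] J. C. Willems, "Almost invariant subspaces: an approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, pp. 235–252, 1981.

[12] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, vol. 272, pp. 361–368, 1985.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, pp. 77–108, 1934.

[15] N. Monshizadeh, S. Zhang and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

[16] L. Lovász, "Singular spaces of matrices and their application in combinatorics," *Bol. Soc. Brasil. Mat.*, vol. 20, pp. 87–99, 1989.
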